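# Lower Regularity of Minimal Time Functions with Proximally Regular Targets: the Size of the Exceptional Set

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the minimal time function in $\mathbb R^n$ with a compact convex dynamics $F$, $0\in\operatorname{int}F$, and a proximally regular target. We ask how large the set of out-of-target points can be at which this function is not lower regular. For every $F$ this set has Hausdorff dimension at most $(3n-4)/2$, and it is Lebesgue null if $n\le4$. For $n\ge5$ and every polytope $F$ it can contain an open set, even when the target is a $C^{1,1}$ manifold and the minimal time projection is single-valued and $1/2$-Hölder there. For semialgebraic $F$ its largest possible dimension is $\min\{n,\,n-1+d/2\}$, where $d$ is the largest dimension of a face of $F$ lying in two supporting hyperplanes, and it is null for all such targets if and only if $d\le2$. A strictly convex norm on $\mathbb R^5$ shows that this criterion does not extend to all dynamics.

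**Keywords** Minimal time function · Minimal time projection · Lower regularity · Hausdorff dimension · Sard theorem

**Mathematics Subject Classification** 49J52 · 49J53 · 52A20 · 28A78

## 1 Introduction

Let $C\subset\mathbb R^n$, $n\ge2$, be a nonempty closed *target*, and let the *dynamics* $F\subset\mathbb R^n$ be compact and convex with $0\in\operatorname{int}F$. These assumptions are in force throughout. If $\rho$ is the Minkowski gauge of $F$, the *minimal time function* and the *minimal time projection* are
$$T(x):=\min_{y\in C}\rho(y-x),\qquad \Pi(x):=\{y\in C\mid\rho(y-x)=T(x)\}.\tag{1.1}$$
The function $T$ is *lower regular* at a point if its Fréchet and limiting subdifferentials agree there. Our object of study is the *exceptional set*
$$\Sigma:=\{x\notin C\mid T\text{ is not lower regular at }x\}.\tag{1.2}$$

Colombo, Goncharov and Mordukhovich [6] treat lower regularity as a part of the well-posedness of the minimal time problem. For a *proximally regular* target, they prove in [6, Theorem 5.5] that $\bar x\notin\Sigma$ whenever $\Pi$ is single-valued near $\bar x$ and
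$$|\Pi(x)-\Pi(\bar x)|\le L|x-\bar x|^\alpha\quad\text{near }\bar x,\ \text{ with some }\alpha>1/2.\tag{1.3}$$
We ask what proximal regularity gives when nothing is assumed about $\Pi$. *Is $T$ still lower regular almost everywhere, and how large can $\Sigma$ be?* Some condition on $C$ is needed. If $F$ is the planar $\ell^1$ ball and $C$ is the epigraph of any $1/2$-Lipschitz function $g$, then $T(a,b)=g(a)-b$ outside $C$.

The earlier results known to us need further hypotheses. Goncharov and Pereira [14] derive Hölder estimates for $\Pi$, and smoothness of $T$, from geometric conditions on $F$ and $C$. For smooth norms the singularities of the distance function lie on countably many hypersurfaces; see [23], and [15, 17] for finer results. Almost everywhere regularity for control systems is proved in [7] for convex targets and in [8] under an inner ball condition. Generic uniqueness of multipliers is known when all the data are semialgebraic [10]. In our setting both $F$ and $C$ may have corners, and $C$ need not be convex or semialgebraic.

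The answer depends on the dimension. For every $F$ and every proximally regular $C$, we prove that $T$ is strictly differentiable, hence lower regular, almost everywhere outside $C$ *if $n\le4$*. This *fails for every $n\ge5$*. More precisely, let $d(F)$ be the largest dimension of a face of $F$ that lies in two distinct supporting hyperplanes, with $d(F):=0$ if there is no such face. For *semialgebraic* $F$ we obtain
$$\max\{\dim_H\Sigma\mid C\text{ proximally regular}\}=\min\Big\{n,\ n-1+\frac{d(F)}2\Big\},\tag{1.4}$$
and $\Sigma$ is null for all these targets exactly when $d(F)\le2$. For polytopes, which are the worst case among all dynamics, this reads as follows.

| $n$ | largest possible $\Sigma$ |
|---|---|
| $2$ | dimension $1$ |
| $3$ | dimension $5/2$ |
| $4$ | dimension $4$, but Lebesgue null |
| $\ge5$ | nonempty interior |

We also show that the restriction $\alpha>1/2$ in (1.3) is sharp for $n\ge3$. For $n\ge5$ the projection can be single-valued and $1/2$-Hölder on an open set on which $T$ is *nowhere* lower regular.

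The threshold comes from Sard's theorem for $C^{1,1}$ functions, which holds in the plane [3] and fails in $\mathbb R^3$ by Whitney's construction [22]. A similar mechanism governs the critical values of distance functions in smooth norms [13, 19], and a related question about touching translates arises in integral geometry [18]. In our problem Sard's theorem enters through the set of points with more than one Lagrange multiplier.

Section 2 collects definitions and tools. Section 3 proves the upper estimates. Section 4 constructs targets that attain them and settles the Hölder exponent. Section 5 shows that strict convexity of the dynamics does not prevent $\Sigma$ from having positive measure in $\mathbb R^5$.

## 2 Basic Notions and Preliminaries

In this section we fix notation and state the published results used below. Our reference for variational analysis is [20].

We write $|\cdot|$ for the Euclidean norm, $\mathcal H^s$ for Hausdorff measure, $F^\circ$ for the polar of $F$, and $\sigma$ for the support function of $F$. Recall that
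$$\partial\rho(z)=\{\xi\in F^\circ\mid\langle\xi,z\rangle=\rho(z)\}.$$
For $z\ne0$, every element of this set satisfies $\sigma(\xi)=1$, and any two distinct elements are linearly independent. The *duality mapping* assigns to $\xi\in\operatorname{bd}F^\circ$ the face $J(\xi):=\{z\in F\mid\langle\xi,z\rangle=1\}$. Put
$$G_F:=\{(z,\xi)\mid \xi\in\operatorname{bd}F^\circ\text{ is not an extreme point of }F^\circ,\ z\in J(\xi)\}.$$
Then $d(F)$ is the largest dimension of $J(\xi)$ over these non-extreme $\xi$, or $0$ if there are none. We always have $d(F)\le n-2$, with equality for polytopes.

The Fréchet and limiting subdifferentials are denoted by $\widehat\partial$ and $\partial$, and the corresponding normal cones by $\widehat N$ and $N$. A Lipschitz function $f$ on $\mathbb R^n$ satisfies
$$\limsup_{\tilde x\to x,\ \tau\downarrow0}\frac{f(\tilde x+\tau v)-f(\tilde x)}\tau=\max_{x^*\in\partial f(x)}\langle x^*,v\rangle,\tag{2.1}$$
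and it is strictly differentiable at $x$ if and only if $\partial f(x)$ is a singleton [20, Chapter 9]. Thus $\Sigma$ is contained in the $\sigma$-compact set
$$\Sigma^*:=\{x\notin C\mid\partial T(x)\text{ is not a singleton}\}.$$
By Rademacher's theorem, $\Sigma^*\setminus\Sigma$ is Lebesgue null.

The target is *proximally regular* if for all $y\in C$ and $v\in N(y;C)$ there is $k>0$ such that
$$\langle v,\tilde y-y\rangle\le k|\tilde y-y|^2\quad\text{for all }\tilde y\in C.$$
This is the notion of [6], imposed at every point, with no uniformity in $k$. It covers prox-regular sets and sets of positive reach. By $C^{1,1}$ we mean functions with a globally Lipschitz gradient. Graphs of $C^{1,1}$ mappings have positive reach [11, Theorem 4.18].

We need four classical facts.

**(W) Whitney extension** [21, Chapter VI, Theorems 2 and 4]. Let $K\subset\mathbb R^j$ be compact, and let $A_h$, $h\in K$, be affine functions with
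$$|A_h(h)-A_{\tilde h}(h)|\le L|h-\tilde h|^2,\qquad|\nabla A_h-\nabla A_{\tilde h}|\le L|h-\tilde h|.$$
Then there are $f\in C^{1,1}(\mathbb R^j)$ and $L'>0$ such that $|f(w)-A_h(w)|\le L'|w-h|^2$ for all $w\in\mathbb R^j$ and $h\in K$. There is also $\Delta\in C^{1,1}(\mathbb R^j)$ that vanishes on $K$ and satisfies $\Delta\ge\operatorname{dist}^2(\cdot;K)$, namely a multiple of the squared regularized distance.

**(B) Bates' theorem** [3]. The critical values of a $C^{1,1}$ function on $\mathbb R^2$ form a null set.

**(R) Rectifiability of fibers** [12, 3.2.15 and 3.2.22]. Almost every fiber of a Lipschitz mapping $\mathbb R^{n+2}\to\mathbb R^n$ is covered by an $\mathcal H^2$-null set and countably many Lipschitz images of $\mathbb R^2$.

**(A) Assouad's curve** [2, Section 4]. There are $\gamma\colon[0,1]\to\mathbb R^3$ and $L>0$ with
$$L^{-1}|a-\tilde a|\le|\gamma(a)-\gamma(\tilde a)|^2\le L|a-\tilde a|.$$

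For $x\notin C$ and $y\in\Pi(x)$, define the set of *multipliers*
$$M(x,y):=\partial\rho(y-x)\cap\big(-N(y;C)\big).$$
The next proposition is standard; compare (i) with [6, (5.15)].

**Proposition 2.1 (subgradients and multipliers).** *Let $x\notin C$.*

(i) *We have $-\partial T(x)\subset\bigcup_{y\in\Pi(x)}M(x,y)$.*

(ii) *If $C$ is proximally regular and $M(x,y)=\{\xi\}$ for some $y\in\Pi(x)$, then*
$$T(x+v)\le T(x)-\langle\xi,v\rangle+o(|v|).$$

**Proof.** Let $x^*\in\widehat\partial T(x)$ and $y\in\Pi(x)$. Since $T\le\rho(y-\cdot)$ with equality at $x$, we get $-x^*\in\partial\rho(y-x)$. Since $T(x+\tilde y-y)\le T(x)$ for all $\tilde y\in C$, we get $x^*\in\widehat N(y;C)$. The mapping $\Pi$ is locally bounded and has closed graph, so (i) follows by taking limits.

In (ii) the set $C$ is normally regular at $y$. Hence every $h$ in the polar cone $N(y;C)^\circ$ satisfies $y+\tau h+o(\tau)\in C$ as $\tau\downarrow0$ [20, Corollaries 6.29 and 6.30]. Using these points in (1.1) gives
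$$\limsup_{\tau\downarrow0}\frac{T(x+\tau v)-T(x)}\tau\le\inf_{h\in N(y;C)^\circ}\ \max_{\zeta\in\partial\rho(y-x)}\langle\zeta,h-v\rangle=\max_{\zeta\in M(x,y)}\langle\zeta,-v\rangle,$$
where the equality is the minimax theorem. As $T$ is Lipschitz, the estimate is uniform over unit vectors $v$. △

## 3 Upper Estimates via Flatness of the Dynamics

In this section we bound $\Sigma^*$ in terms of the number of parameters needed, besides the normal, to locate a nonsmooth boundary point of $F$.

**Definition 3.1 (order of flatness).** The dynamics $F$ *has order $j$* if $G_F$ is a countable union of sets $G$, each of which admits a linear mapping $B\colon\mathbb R^n\to\mathbb R^j$ and a constant $L$ such that
$$|z-\tilde z|\le L\big(|\xi-\tilde\xi|+|B(z-\tilde z)|\big)\quad\text{for all }(z,\xi),(\tilde z,\tilde\xi)\in G.\tag{3.1}$$

Assertion (i) below is essentially the theorem of Anderson and Klee [1].

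**Proposition 3.2 (orders of some classes of dynamics).**

(i) *Every $F$ has order $n-2$.*

(ii) *A semialgebraic $F$ has order $d(F)$.*

(iii) *If $F$ is smooth, or if $\sigma$ has a locally Lipschitz gradient away from the origin, then $F$ has order $0$.*

**Proof.** (i) Given linearly independent $\alpha^1,\alpha^2\in\mathbb R^n$, choose $B\colon\mathbb R^n\to\mathbb R^{n-2}$ and $L$ such that
$$|v|\le L\big(|\langle\alpha^1,v\rangle|+|\langle\alpha^2,v\rangle|+|Bv|\big)\quad\text{for all }v.$$
Let $z,\tilde z\in\operatorname{bd}F$ have subgradients $\xi^i\in\partial\rho(z)$ and $\tilde\xi^i\in\partial\rho(\tilde z)$ within distance $1/(4L)$ of $\alpha^i$, $i=1,2$. For $v=\tilde z-z$ we have $\langle\xi^i,v\rangle\le0\le\langle\tilde\xi^i,v\rangle$. Hence $|\langle\alpha^i,v\rangle|\le|v|/(4L)$, and so $|v|\le2L|Bv|$. Countably many such neighborhoods cover all linearly independent pairs, and $\partial\rho(z)$ contains such a pair whenever $(z,\xi)\in G_F$.

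(ii) The semialgebraic set $G_F$ is a finite union of $C^1$ submanifolds on each of which $(z,\xi)\mapsto\xi$ has constant rank [9, 4.8]. The fibers lie in the sets $J(\xi)\times\{\xi\}$, so the kernel of the differential has dimension at most $d(F)$. At any given point of such a submanifold we can therefore choose $B\colon\mathbb R^n\to\mathbb R^{d(F)}$ making $(z,\xi)\mapsto(Bz,\xi)$ an immersion. Then (3.1) holds on a neighborhood of that point in the submanifold, and countably many neighborhoods suffice.

(iii) In the first case $G_F=\emptyset$. In the second, $z=\nabla\sigma(\xi)$ on $G_F$. △

**Theorem 3.3 (size of the exceptional set).** *Let $F$ have order $j$, and let $C$ be proximally regular. Then $\Sigma^*$ has $\sigma$-finite $\mathcal H^{n-1+j/2}$ measure. If $j\le2$, then $\Sigma^*$ is Lebesgue null.*

**Proof.** A *label* is a triple $(e,c_1,c_2)$ consisting of a coordinate vector $e$ and rationals $c_1<c_2$. A pair $\xi^1,\xi^2\in F^\circ$ has this label if $\langle\xi^1,e\rangle\le c_1$ and $\langle\xi^2,e\rangle\ge c_2$. Every pair of distinct points has a label after reordering.

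For a fixed label write $v=(v_1,v')$ with $v_1=\langle v,e\rangle$, and put $\delta:=c_2-c_1$ and $R:=\operatorname{diam}F^\circ$. Two pairs with this label satisfy
$$\max_{i,l\in\{1,2\}}\langle\xi^i-\tilde\xi^l,v\rangle\ge\delta|v_1|-R|v'|\quad\text{for all }v.\tag{3.2}$$

*Step 1: points with unique multipliers.* Let $x\in\Sigma^*$ be such that each $M(x,y)$, $y\in\Pi(x)$, has at most one element. By Proposition 2.1 there are a labeled pair $\xi^1,\xi^2$ and $k\in\mathbb N$ with
$$T(x+v)\le T(x)-\langle\xi^i,v\rangle+\tfrac\delta4|v|\quad\text{for }|v|\le1/k,\ i=1,2.$$
Take two such points $x$ and $\tilde x=x+v$ with the same label, the same $k$, and $|v|\le1/k$. Adding their inequalities gives $\langle\xi^i-\tilde\xi^l,v\rangle\le\delta|v|/2$. By (3.2) we get $|v_1|\le(1+2R/\delta)|v'|$. Hence these points lie on countably many Lipschitz hypersurfaces.

*Step 2: points with several multipliers.* Fix a label and $k\in\mathbb N$. Let $Q$ be the set of quadruples $(x,y,\xi^1,\xi^2)$ such that $|x|\le k$, $T(x)\ge1/k$, $y\in\Pi(x)$, the pair $\xi^1,\xi^2\in\partial\rho(y-x)$ has the given label, and
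$$\langle\xi^i,\tilde y-y\rangle\ge-k|\tilde y-y|^2\quad\text{for all }\tilde y\in C,\ i=1,2.\tag{3.3}$$
The set $Q$ is compact, and so is its projection $E$ on the variable $x$. By proximal regularity, the countably many sets $E$ cover the rest of $\Sigma^*$. It remains to estimate one of them.

Take two elements of $Q$. Monotonicity of $\partial\rho$ and (3.3) give
$$\langle\xi^i-\tilde\xi^l,x-\tilde x\rangle\le\langle\xi^i-\tilde\xi^l,y-\tilde y\rangle\le2k|y-\tilde y|^2.$$
Together with (3.2), this yields the key inequality
$$\delta|x_1-\tilde x_1|\le R|x'-\tilde x'|+2k|y-\tilde y|^2.\tag{3.4}$$

*Step 3: a Lipschitz parametrization.* Let $P$ consist of the triples $(x,y,\xi)$ such that $\xi$ lies in the open segment $(\xi^1,\xi^2)$ for some $(x,y,\xi^1,\xi^2)\in Q$. For such a triple put
$$t:=T(x),\qquad z:=(y-x)/t,\qquad\zeta:=t\xi.$$
Then $(z,\xi)\in G_F$ and $t=\sigma(\zeta)$. Let $\kappa:=k\max_ET$. Inequality (3.3) holds for $\xi$ too, and therefore
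$$\langle\zeta-\tilde\zeta,y-\tilde y\rangle\le2\kappa|y-\tilde y|^2.$$
Following Minty [16], set $w:=5\kappa y-\zeta$. Expanding the square gives
$$|w-\tilde w|^2\ge5\kappa^2|y-\tilde y|^2+|\zeta-\tilde\zeta|^2.$$
Thus $y$ and $\zeta$ are Lipschitz functions of $w$ on $P$. So are $t$ and $\xi$, because $t\ge1/k$.

Fix a set $G$ from Definition 3.1. On the part of $P$ where $(z,\xi)\in G$, estimate (3.1) shows that $z$, and hence $x=y-tz$, is a Lipschitz function of $q:=(w,Bz)\in\mathbb R^{n+j}$. Let $S_G$ be the closure of the set of these $q$; it is compact. Extend $x(q)$ and $\xi(q)$ to Lipschitz mappings on $\mathbb R^{n+j}$. By (3.4) there is $L_G$ with
$$|x_1(q)-x_1(\tilde q)|\le L_G\big(|x'(q)-x'(\tilde q)|+|q-\tilde q|^2\big)\quad\text{on }S_G.\tag{3.5}$$
Each segment $(\xi^1,\xi^2)$ meets every hyperplane $\langle\xi,e\rangle=c$ with $c_1<c<c_2$. Consequently, for *every* such $c$,
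$$E\subset\bigcup_Gx(W_{G,c}),\qquad W_{G,c}:=\{q\in S_G\mid\langle\xi(q),e\rangle=c\}.\tag{3.6}$$

*Step 4: the Hausdorff measure.* By the coarea formula, we can choose $c\in(c_1,c_2)$ with $\mathcal H^{n-1+j}(W_{G,c})<\infty$ for all $G$. Consider a subset of $W_{G,c}$ of diameter $r\in(0,1]$. Its image under $x'$ splits into $O(r^{1-n})$ sets of diameter at most $r^2$. By (3.5), its image under $x$ is then covered by $O(r^{1-n})$ sets of diameter $O(r^2)$. Since
$$r^{1-n}(r^2)^{n-1+j/2}=r^{n-1+j},$$
we obtain $\mathcal H^{n-1+j/2}(x(W_{G,c}))<\infty$. This proves the first assertion, and also the second one for $j<2$.

*Step 5: the case $j=2$.* Apply (R) to the mappings $q\mapsto(\langle\xi(q),e\rangle,x'(q))$. By Fubini's theorem there is $c\in(c_1,c_2)$ with the following property. For almost every $u\in\mathbb R^{n-1}$ and all $G$, the compact set
$$V:=\{q\in W_{G,c}\mid x'(q)=u\}$$
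is covered by an $\mathcal H^2$-null set and countably many Lipschitz images $\varphi(\mathbb R^2)$.

On $V$, inequality (3.5) reads $|x_1(q)-x_1(\tilde q)|\le L_G|q-\tilde q|^2$. So $x_1$ maps the $\mathcal H^2$-null part of $V$ to a null subset of $\mathbb R$. On each compact subset of $\varphi^{-1}(V)$, the function $x_1\circ\varphi$ satisfies a quadratic estimate of the same form. By (W) with constant $A_h$, it extends to a $C^{1,1}$ function whose gradient vanishes on that subset. Its values there form a null set by (B).

Hence $x_1(V)$ is null. By (3.6), almost every line parallel to $e$ meets the compact set $E$ in a null set, so $E$ is null. △

**Corollary 3.4 (arbitrary dynamics).** *For every $F$ and every proximally regular $C$ we have $\dim_H\Sigma^*\le(3n-4)/2$. If $n\le4$, then $T$ is strictly differentiable, and hence lower regular, almost everywhere outside $C$.*

**Proof.** Combine Theorem 3.3 with Proposition 3.2(i). △

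## 4 Sharpness via Faces of the Dynamics

In this section we construct targets with large exceptional sets for a given dynamics, which need not be semialgebraic.

Suppose that $j:=d(F)\ge1$. Choose $\xi^0\in\operatorname{bd}F^\circ$ and $\eta\ne0$ with $\xi^0\pm\eta\in F^\circ$ and $\dim J(\xi^0)=j$. Note that $\eta$ vanishes on $J(\xi^0)$. Introduce linear coordinates
$$x=(u,v,a,b)\in\mathbb R^j\times\mathbb R^{n-j-2}\times\mathbb R\times\mathbb R,\qquad a=\langle\eta,x\rangle,\quad b=\langle\xi^0,x\rangle,$$
in which $J(\xi^0)$ lies in $\{v=0,\ a=0,\ b=1\}$ and contains all $(u,0,0,1)$ with $|u|\le1$. Then
$$\begin{gathered}\rho(u,v,a,b)\ge b+|a|,\qquad\rho(u,0,0,b)=b\ \text{ if }|u|\le b,\\ \rho(u,v,a,b)=b>0\ \Longrightarrow\ v=0.\end{gathered}\tag{4.1}$$
Let $e_a$ be the basis vector of the coordinate $a$. For $p,r\in C^{1,1}(\mathbb R^j)$ consider the target
$$C(p,r):=\{(h,v,p(h),r(h))\mid h\in\mathbb R^j,\ v\in\mathbb R^{n-j-2}\}.$$
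It is a $C^{1,1}$ submanifold of positive reach. We begin with the Hölder exponent. Square-root behavior of minimizers under nonunique multipliers is familiar from parametric optimization [4].

**Example 4.1 (the exponent $1/2$ does not suffice).** *Let $d(F)\ge1$, as holds for every polytope when $n\ge3$. There are a target of positive reach and a point $\bar x\notin C$ such that $\Pi$ is single-valued and $1/2$-Hölder near $\bar x$, while $\widehat\partial T(\bar x)=\emptyset$.*

**Proof.** Take $C=C(p,r)$ with $p(h):=h_1|h_1|$ and $r(h):=-h_1^2/2+h_2^2+\dots+h_j^2$. Then
$$r(h)+|p(h)-a|\ge-\tfrac12|a|+\tfrac12|p(h)-a|+h_2^2+\dots+h_j^2.$$
By (4.1), near $\bar x:=(0,0,0,-1)$ we have
$$T(x)=-\tfrac12|a|-b,\qquad\Pi(x)=\big\{\big(\operatorname{sgn}(a)|a|^{1/2}e_1,\,v,\,a,\,-\tfrac12|a|\big)\big\}.$$
Both claims follow from these formulas. △

No such example exists in the plane, where (1.3) can be dropped altogether.

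**Proposition 4.2 (lower regularity in the plane).** *Let $n=2$, let $C$ be proximally regular, and let $\Pi(\bar x)=\{\bar y\}$ for some $\bar x\notin C$. Then $T$ is lower regular at $\bar x$.*

**Proof.** By Proposition 2.1(i) we may assume that $M:=M(\bar x,\bar y)$ has at least two elements, so that it spans $\mathbb R^2$. Let $x\to\bar x$ and $y\in\Pi(x)$; then $y\to\bar y$. For each $\xi\in M$ there is $k$ with
$$T(x)-T(\bar x)+\langle\xi,x-\bar x\rangle\ge\langle\xi,y-\bar y\rangle\ge-k|y-\bar y|^2.\tag{4.2}$$
Using two independent $\xi$ gives $|y-\bar y|=O(|x-\bar x|+|y-\bar y|^2)$, and so $|y-\bar y|=O(|x-\bar x|)$. Now (4.2) yields $-M\subset\widehat\partial T(\bar x)$, as in [6, Theorem 5.5]. Proposition 2.1(i) completes the proof. △

The next result lets us prescribe $T$ over the critical values of a $C^{1,1}$ function.

**Proposition 4.3 (prescribing the minimal time function).** *Let $j=d(F)\ge1$, let $K\subset\mathbb R^j$ be compact, and let $p_0\colon K\to\mathbb R$ satisfy $|p_0(h)-p_0(\tilde h)|\le L|h-\tilde h|^2$. Let $g\colon\mathbb R\to\mathbb R$ be $1/2$-Lipschitz, and put*
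$$D:=p_0(K),\qquad U:=\{x\mid g(a)-b>|u|+\max\nolimits_{h\in K}|h|\}.$$
*There is a target $C(p,r)$, disjoint from $U$, for which*
$$T(x)\ge g(a)-b+\tfrac12\operatorname{dist}(a;D)\quad\text{for all }x,\tag{4.3}$$
*and such that for $x\in U$ with $a\in D$ we have*
$$T(x)=g(a)-b,\qquad\Pi(x)=\{(h,v,a,g(a))\mid h\in K,\ p_0(h)=a\}.\tag{4.4}$$

**Proof.** Apply (W) to the constant functions $A_h\equiv p_0(h)$, and then to $A_h\equiv g(p_0(h))$. This gives $p,f\in C^{1,1}$ with a common constant $L'$. Put $r:=f+2L'\Delta$.

For $w\in\mathbb R^j$ let $s:=\operatorname{dist}(w;K)$. Comparing with a nearest point of $K$, we get
$$\operatorname{dist}(p(w);D)\le L's^2,\qquad r(w)\ge g(p(w))+\tfrac12L's^2.$$
By (4.1), every $y=(w,\tilde v,p(w),r(w))\in C(p,r)$ satisfies
$$\rho(y-x)\ge r(w)-b+|p(w)-a|\ge g(a)-b+\tfrac12\big(|p(w)-a|+L's^2\big).\tag{4.5}$$
This proves (4.3), and in particular $T>0$ on $U$.

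Let $x\in U$ and $a\in D$. Each point listed in (4.4) belongs to the target and gives the value $g(a)-b$ by (4.1). Conversely, a minimizer has $s=0$ and $p(w)=a$ by (4.5), and then $\tilde v=v$ by (4.1). △

**Theorem 4.4 (targets with large exceptional sets).** *Let $F$ be any dynamics.*

(i) *If $d(F)\le2$, there is a $C^{1,1}$ submanifold $C$ of positive reach with $\dim_H\Sigma\ge n-1+d(F)/2$.*

(ii) *If $d(F)\ge3$, there are a $C^{1,1}$ submanifold $C$ of positive reach and a nonempty open set outside $C$ on which $\Pi$ is single-valued and $1/2$-Hölder, while $T$ is nowhere lower regular.*

**Proof.** (i) If $d(F)=0$, let $C$ be the union of two parallel hyperplanes. Between them $T$ is the minimum of two distinct affine functions, and $\widehat\partial T=\emptyset$ on the hyperplane where they agree.

Let $j=d(F)\in\{1,2\}$. Construct a Cantor set $K\subset[0,1]^j$ by keeping, at stage $i$, the $2^j$ corner cubes of side $2^{-i}/(i+1)$ in each cube of the previous stage. Two of these cubes are at distance at least
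$$\frac{2^{1-i}}{i(i+1)}\ge2^{-i}i^{-2}.$$
Construct $D\subset[0,1]$ likewise, keeping $2^j$ equally spaced intervals of length $4^{-i}(i+1)^{-4}$ in each interval. The mass distribution principle gives $\dim_HD=j/2$.

Match cubes with intervals to obtain a bijection $p_0\colon K\to D$. If $h$ and $\tilde h$ are first separated at stage $i$, then
$$|p_0(h)-p_0(\tilde h)|\le4^{1-i}i^{-4}\le4|h-\tilde h|^2.$$
Apply Proposition 4.3 with $g=0$. Take $x\in U$ such that $a$ is a two-sided accumulation point of $D$; this excludes only countably many $a\in D$. By (4.4), every Fréchet subgradient of $T$ at $x$ annihilates $e_a$.

On the other hand, gaps of $D$ with lengths tending to zero accumulate at $a$. By (4.3) and (4.4), the difference quotient of $T$ from the left endpoint of such a gap to its midpoint is at least $1/2$. By (2.1), some $x^*\in\partial T(x)$ has $\langle x^*,e_a\rangle\ge1/2$. Thus $x\in\Sigma$, and these points form a set of dimension $n-1+j/2$.

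(ii) Take $\gamma\colon[0,1]\to\mathbb R^3\subset\mathbb R^j$ from (A), and put $K:=\gamma([0,1])$ and $p_0:=\gamma^{-1}$. For *any* $1/2$-Lipschitz $g$, Proposition 4.3 gives a target with
$$T(x)=g(a)-b,\qquad\Pi(x)=\{(\gamma(a),v,a,g(a))\}\qquad\text{on }U\cap\{0<a<1\}.$$
This projection is $1/2$-Hölder on bounded sets. It remains to choose $g$ nowhere lower regular, which we do by a category argument in the spirit of [5].

In the complete metric space of $1$-periodic $1/2$-Lipschitz functions with the uniform distance, consider two countable families of sets.

- For each rational interval, take the functions that have in it a chord of slope $>1/4$ and a chord of slope $<-1/4$.
- For each $k\in\mathbb N$, take the functions with $\max_a|g(a+\tau)+g(a-\tau)-2g(a)|<\tau/k$ for some $\tau\in(0,1/k)$.

All these sets are open. The first ones are dense by approximation with zigzags of slopes $\pm1/2$, and the second ones are dense because they contain the smooth functions. Let $g$ belong to all of them. By the first property and (2.1), every $\partial g(a)$ has at least two elements. By the second, every $\widehat\partial g(a)$ has at most one. △

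**Corollary 4.5 (complete answer for semialgebraic dynamics).** *Let $F$ be semialgebraic. Then (1.4) holds, and the following are equivalent:*

(a) *$\Sigma$ is Lebesgue null for every proximally regular target;*

(b) *$\Sigma$ has empty interior for every target that is a $C^{1,1}$ submanifold of positive reach;*

(c) *$d(F)\le2$.*

*For a polytope these properties hold if and only if $n\le4$.*

**Proof.** Combine Proposition 3.2(ii), Theorem 3.3 and Theorem 4.4. △

**Remark 4.6 (two further norms).** Large faces are harmless if they lie in only one supporting hyperplane. The product of a Euclidean ball and a segment has $d(F)=0$, so $\dim_H\Sigma\le n-1$ for all proximally regular targets. The unit ball of the nuclear norm on real $m\times m$ matrices, $m\ge2$, has $d(F)=m(m-1)/2-1$, so (a) holds for it exactly when $m\le3$.

## 5 Failure of Lower Regularity for Rotund Dynamics

A strictly convex $F$ has $d(F)=0$. If it is also semialgebraic, or satisfies Proposition 3.2(iii), then $\dim_H\Sigma\le n-1$ for all proximally regular targets. In this section we show that strict convexity alone does not even make $\Sigma$ null. By Corollary 3.4, five is the least dimension in which this can happen.

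**Theorem 5.1 (exceptional set of positive measure for a strictly convex norm).** *There are a strictly convex, centrally symmetric dynamics $F\subset\mathbb R^5$ and a $C^{1,1}$ submanifold $C$ of positive reach for which $\Sigma$ has positive Lebesgue measure.*

**Proof.** We write $x=(u,a,b)\in\mathbb R^3\times\mathbb R\times\mathbb R$. The flat face of Section 4 is replaced by a strictly convex ridge whose slopes, almost everywhere, lie in a very thin Cantor set. The target contains a Cantor set that encodes both such a slope and the coordinate $a$.

*Step 1: the Cantor sets.* Put $\ell_i:=512^{-i}$ and $\mathcal A:=\{0,4,\dots,252\}^3$, a set of $512^2$ digits. Let $D\subset[0,1]$ be a Cantor set of positive measure in which every interval has $512^2$ disjoint children and all intervals of stage $i$ have the same length. This length is at most $\ell_i^2$. Indexing the children by $\mathcal A$ gives each $a\in D$ an address $(\alpha_i)$.

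For $a\in D$ and $\omega\in\Omega:=\{-1,1\}^{\mathbb N}$, define the continuous mappings
$$\gamma(a):=\sum_{i\ge1}\ell_i\alpha_i,\qquad\kappa(\omega):=\sum_{i\ge1}\ell_i\omega_i,\qquad h(a,\omega):=\gamma(a)-\kappa(\omega)e_3.$$
Distinct pairs $(\alpha_i,\omega_i)$ give vectors $\alpha_i-\omega_ie_3$ whose distance in the maximum norm is between $2$ and $254$. So if the sequences of pairs for $h=h(a,\omega)$ and $\tilde h=h(\tilde a,\tilde\omega)$ first differ at index $i$, then $|h-\tilde h|\ge\ell_i$. It follows that
$$|a-\tilde a|\le512^2|h-\tilde h|^2,\qquad\ell_m\le|h-\tilde h|\ \text{ whenever }\omega_m\ne\tilde\omega_m.\tag{5.1}$$
Put $K:=h(D\times\Omega)$.

*Step 2: the dynamics.* Choose Lipschitz mappings $\gamma_i\colon\mathbb R\to\mathbb R^3$ with $|\gamma_i-\gamma|\le\ell_i/100$ on $D$. Then choose $\delta_i>0$ with
$$\delta_i\le\ell_i,\qquad\delta_{i+1}\le\delta_i/100,\qquad\sum_i\delta_i\operatorname{Lip}\gamma_i\le1/8.$$
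Let $(\nu_i,c_i)$ be a dense sequence in $\{\nu\in\mathbb R^3\mid\langle\nu,e_3\rangle=1,\ |\nu|\le2\}\times\mathbb R$, and set
$$\psi(u):=\sum_i\delta_i\big(|\langle\nu_i,u\rangle-c_i|-|c_i|\big).$$
Any two distinct points are strictly separated by one of the planes $\langle\nu_i,\cdot\rangle=c_i$, so $\psi$ is strictly convex. Moreover $|\psi(u)|\le|u|/2$, and $\psi(u)+\psi(-u)\to\infty$ as $|u|\to\infty$. Hence
$$F:=\{(u,a,b)\mid\psi(u)+|a|+a^2+b\le1,\ \ \psi(-u)+|a|+a^2-b\le1\}$$
is the unit ball of a strictly convex norm.

Let $Z$ be the open unit ball of $\mathbb R^3$ with the above planes removed. For $z\in Z$ and $\omega\in\Omega$ put
$$\omega_i(z):=\operatorname{sgn}(\langle\nu_i,z\rangle-c_i),\qquad\xi(\omega):=\sum_i\delta_i\omega_i\nu_i,\qquad\hat z:=(z,0,1-\psi(z))\in\operatorname{bd}F.$$
The vector $\xi=\xi(\omega(z))$ is a subgradient of $\psi$ at $z$. With $\mu:=1-\psi(z)+\langle\xi,z\rangle\ge1$, this gives
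$$\mu\,\rho(u,a,b)\ge\langle\xi,u\rangle+|a|+b,\quad\text{with equality at }\hat z.\tag{5.2}$$

*Step 3: the target.* Let $\kappa_i(\omega):=\sum_{l<i}\ell_l\omega_l$. For $a\in\mathbb R$ and $\omega\in\Omega$ define the affine function
$$A_{a,\omega}(w):=\sum_i\delta_i\omega_i\big\langle\nu_i,\ \gamma_i(a)-\kappa_i(\omega)e_3-w\big\rangle.$$
Its gradient is $-\xi(\omega)$, and
$$|A_{a,\omega}(w)-A_{\tilde a,\omega}(w)|\le|a-\tilde a|/4.\tag{5.3}$$
Let $a\in D$, let $\omega$ and $\tilde\omega$ first differ at index $m$, and let $h=h(a,\omega)$. We claim that
$$|\xi(\omega)-\xi(\tilde\omega)|\le5\delta_m,\qquad\delta_m\ell_m\le A_{a,\omega}(h)-A_{a,\tilde\omega}(h)\le3\delta_m\ell_m.\tag{5.4}$$

The first bound follows from $|\nu_i|\le2$ and the decay of $\delta_i$. For the second, the $i$th inner product in $A_{a,\omega'}(h)$, where $\omega'\in\{\omega,\tilde\omega\}$, equals
$$\langle\nu_i,\gamma_i(a)-\gamma(a)\rangle+\kappa(\omega)-\kappa_i(\omega').$$
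In the difference, the terms with $i<m$ cancel. The terms with $i=m$ contribute $2\delta_m\ell_m(1+\theta)$, where $|\theta|\le1/50+1/511$. For $i>m$ each inner product is at most $3\ell_m$ in absolute value, so these terms contribute at most $6\delta_m\ell_m/99$ in absolute value. This proves (5.4).

By (5.1), (5.3) and (5.4), fact (W) applies on $K$ both to the constants $a$ and to the functions $A_{a,\omega}$. We obtain $p,f\in C^{1,1}(\mathbb R^3)$ with
$$\max\big\{|p(w)-a|,\ |f(w)-A_{a,\omega}(w)|\big\}\le L'|w-h(a,\omega)|^2\quad\text{for }a\in D,\ \omega\in\Omega.$$
Put $r:=f+(2L'+7)\Delta$ and $C:=\{(w,p(w),r(w))\mid w\in\mathbb R^3\}$. We show that
$$r(w)+|p(w)-\tilde a|\ge A_{\tilde a,\tilde\omega}(w)+\tfrac34\operatorname{dist}(\tilde a;D)\quad\text{for all }w\in\mathbb R^3,\ \tilde a\in\mathbb R,\ \tilde\omega\in\Omega.\tag{5.5}$$
Let $h(a,\omega)$ be a point of $K$ nearest to $w$, at distance $s$. If $\omega\ne\tilde\omega$, then (5.4) gives
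$$A_{a,\omega}(w)-A_{a,\tilde\omega}(w)\ge\delta_m^2-5\delta_ms\ge-7s^2.$$
The final bound also holds if $\omega=\tilde\omega$. Therefore, by (5.3),
$$r(w)\ge A_{\tilde a,\tilde\omega}(w)-\tfrac14|a-\tilde a|+L's^2.$$
Adding $|p(w)-\tilde a|\ge|a-\tilde a|-L's^2$ proves (5.5).

*Step 4: points of $\Sigma^*$.* Given $a\in D$, $z\in Z$ and $t>0$, put $\omega=\omega(z)$ and $h=h(a,\omega)$. The point $(h,a,A_{a,\omega}(h))$ lies in $C$. Let
$$x=x(a,z,t):=\big(h,\,a,\,A_{a,\omega}(h)\big)-t\hat z,$$
so that $T(x)\le t$. By (5.2), (5.5) and (5.3), for every $\tau\in\mathbb R$ we have
$$\begin{aligned}\mu\,T(x+\tau e_a)&\ge\mu t+\inf_w\big[r(w)+|p(w)-a-\tau|-A_{a,\omega}(w)\big]\\&\ge\mu t-\tfrac14|\tau|+\tfrac34\operatorname{dist}(a+\tau;D).\end{aligned}$$
Thus $T(x)=t$. If $a$ is an endpoint of a gap of $D$ and $a+\tau$ is its midpoint, then
$$T(x+\tau e_a)-T(x)\ge\frac{|\tau|}{2\mu}.$$
Gaps with lengths tending to zero accumulate at every point of $D$, and $x(a,z,t)$ is continuous in $a$. By (2.1), applied with $v=e_a$ and with $v=-e_a$, the set $\partial T(x)$ contains elements whose $a$-components have opposite signs. Hence $x(a,z,t)\in\Sigma^*$ for all $a\in D$, $z\in Z$ and $t>0$.

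*Step 5: positive measure.* Fix $a\in D$ and $t>0$, and let $H_a$ be the hyperplane on which the fourth coordinate equals $a$. The $u$-component of $x(a,z,t)$ is $\gamma(a)-\Theta(z)$, where
$$\Theta(z):=tz+\kappa(\omega(z))e_3.$$
Every $\omega_i(z)$ is nondecreasing along lines parallel to $e_3$. So $\Theta$ multiplies the first two coordinates by $t$, and it expands distances along such lines by a factor of at least $t$. By Fubini's theorem, the projection of the $\sigma$-compact set $\Sigma^*\cap H_a\cap\{T=t\}$ on the $u$-space has positive volume. Hence this set has positive $\mathcal H^3$ measure.

This holds for all $t>0$, so the coarea formula for $T$ on $H_a$ gives $\mathcal H^4(\Sigma^*\cap H_a)>0$. Since $D$ has positive length, $\Sigma^*$ has positive Lebesgue measure. So does $\Sigma$, because $\Sigma^*\setminus\Sigma$ is null. △

Thus $d(F)$ does not determine the answer for general dynamics. For $n\ge5$ we do not have a characterization of all $F$ with property (a) of Corollary 4.5. Having order $2$ is sufficient by Theorem 3.3, while $d(F)\le2$ is necessary by Theorem 4.4.
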